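# Best-Iterate Residuals of Optimal Order for Cesàro Viscosity Methods in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

Let $C$ be a nonempty closed convex subset of a Hilbert space $H$, let $P$ be the metric projection onto $C$, and let $T:C\to H$ be a nonexpansive mapping with a fixed point. We study the speed of two explicit viscosity processes built from the means $(1/(n+1))\sum_{j=0}^n(PT)^j$. Their first $n$ steps use $N\approx n^2/2$ evaluations of $T$. If the viscosity is switched on and off in a prescribed pattern, which depends only on the contraction coefficient, then both processes converge strongly, and the best of the first $n$ iterates satisfies $\|y-PTy\|=O(n^{-2})$ and $\|y-Ty\|=O(n^{-1})$. No parameter sequence gives better worst-case orders, and no nonincreasing one gives $o(n^{-3/2})$ for the first residual. Without viscosity, we prove that $\sum n^2\|y_n-PTy_n\|^2<\infty$. Finally, if the lengths of the means are halved by an adaptive rule, then $O(\log^4N)$ successive means, with no viscosity, give $\|y-PTy\|=O(1/N)$.

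## 1. Introduction

In what follows, $H$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed, and convex, and $P$ is the metric projection onto $C$. We fix a nonexpansive mapping $T:C\to H$ and write $F(T)$ for its set of fixed points. Put

$$S=PT,\qquad A_n=\frac1{n+1}\sum_{j=0}^nS^j,\quad n\ge0. \tag{1.1}$$

These are nonexpansive self-mappings of $C$, and $F(T)\subseteq F(S)$. Given a contraction $f:C\to C$, a sequence $\{\alpha_n\}\subseteq[0,1]$, and $y_0,z_0\in C$, consider

$$y_{n+1}=\alpha_nf(y_n)+(1-\alpha_n)A_ny_n,\quad n\ge0, \tag{1.2}$$

$$z_{n+1}=\frac1{n+1}\sum_{j=0}^nP\big(\alpha_nf(z_n)+(1-\alpha_n)(TP)^jz_n\big),\quad n\ge0. \tag{1.3}$$

For constant $f$, these processes are due to Shimizu and Takahashi [1] when $T$ is a self-mapping, and to Matsushita and Kuroiwa [2] in general. Wangkeeree [3] treated arbitrary contractions.

**Theorem 1.1** [3]. *Suppose that $F(T)\ne\emptyset$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$. Then both $\{y_n\}$ and $\{z_n\}$ converge in norm to the unique point $z$ with $z=P_{F(T)}f(z)$.*

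Step $n$ costs $n$ evaluations of $T$, so that reaching $y_n$ costs $N=n(n-1)/2$ evaluations. We ask whether this effort is wasted. The distance to $z$ has no rate that is uniform in $T$, so we measure progress by the residuals $\|y_n-Sy_n\|$ and $\|y_n-Ty_n\|$.

The convergence proofs rest on the estimate $\|A_nx-SA_nx\|=O(n^{-1/2})$, familiar from Baillon's ergodic theorem [4]. It bounds the first residual by $O(\alpha_{n-1}+n^{-1/2})$, which is at best $O(N^{-1/4})$. For a single mean the order $n^{-1/2}$ is exact: take $Sx=\max\{x-1/(2\sqrt n),0\}$ on $[0,1]$ and $x=1$. Linear mappings give the better order $n^{-1}$. For other differences between linear and nonlinear means, see Bauschke and Tung [5].

By comparison, the Krasnosel'skiĭ–Mann iteration has residual $O(N^{-1/2})$ [6]. Sabach and Shtern [7] obtained $O(1/N)$ for a viscosity iteration without means, and Lieder [8] found the exact constant for Halpern's iteration.

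**Theorem 1.2** [8]. *Let $U:H\to H$ be nonexpansive, let $p\in F(U)$, and let $x_{k+1}=(x_0+(k+1)Ux_k)/(k+2)$. Then $\|x_N-Ux_N\|\le2\|x_0-p\|/(N+1)$.*

Park and Ryu [9] showed that no deterministic method has a better dimension-free bound. Other methods of this order are given in [10, 11]. All of them apply an anchoring or momentum correction after every evaluation. Restarting from an average, as (1.2) does, is known to be efficient for primal-dual methods under a sharpness assumption [12]. We know of no such result for general nonexpansive mappings.

This paper has three aims. Assume that $F(T)\ne\emptyset$.

First, we show that repeated averaging is itself an acceleration. With $\alpha_n\equiv0$, the best of the first $n$ iterates has $S$-residual $O(n^{-3/2})=O(N^{-3/4})$ (Theorem 3.3).

Second, we give parameters that satisfy the hypotheses of Theorem 1.1 and for which the best iterate of (1.2) or (1.3) has $S$-residual $O(n^{-2})=O(1/N)$ (Theorem 3.4). The optimal order is thus reached with only $O(\sqrt N)$ evaluations of $f$. These parameters vanish on long intervals, and no nonincreasing sequence can replace them (Theorem 3.5).

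Third, we show that with adaptively chosen lengths the order $1/N$ needs neither an anchor nor momentum. It is enough to iterate $S$ and to restart from the mean $O(\log^4N)$ times (Theorem 3.6).

All three results come from Theorem 3.1, which states that the quantity responsible for the slow order of a single mean is summable along successive means.

## 2. Preliminaries

The letter $K$ denotes an absolute constant, which may change from line to line. For $x\in C$ and $n\ge1$, put

$$\begin{gathered}\delta_n(x)=\|x-A_nx\|,\qquad V_n(x)=\frac1{n+1}\sum_{j=0}^n\|S^jx-A_nx\|^2,\\ \sigma_n(x)=\|x-A_nx\|^2-\|S^nx-A_nx\|^2.\end{gathered} \tag{2.1}$$

We call $\sigma_n(x)$ the *defect* of the orbit. Let $I_n$ be the set of pairs $(i,h)$ of nonnegative integers with $i+h\le n$. It has $(n+1)(n+2)/2$ elements. If $r_0,\dots,r_n\in H$ have mean $\bar r$ and $W=(1/(n+1))\sum_j\|r_j-\bar r\|^2$, then for every $b\in H$,

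$$\frac1{n+1}\sum_{j=0}^n\|r_j-b\|^2=W+\|\bar r-b\|^2,\qquad \sum_{(i,h)\in I_n}\|r_{i+h}-r_i\|^2=(n+1)^2W. \tag{2.2}$$

**Lemma 2.1.** *For $x,x'\in C$ and $n\ge1$,*

$$\|S^nx-A_nx'\|^2+V_n(x')\le\|x'-A_nx\|^2+V_n(x). \tag{2.3}$$

*Proof.* Average the inequalities $\|S^nx-S^jx'\|^2\le\|S^{n-j}x-x'\|^2$ over $0\le j\le n$ and use (2.2). □

**Lemma 2.2.** *Let $x\in C$ and $n\ge1$.*

*(i) We have $0\le\sigma_n(x)\le\delta_n(x)^2$, and $(n+1)\sigma_n(x)$ is nondecreasing in $n$.*

*(ii) If $n\ge2$, then*

$$\begin{gathered}\|A_nx-A_{n-1}x\|\le\frac{\delta_n(x)}n,\qquad V_n(x)\le V_{n-1}(x)+\frac{\delta_n(x)^2}n,\\ \frac{n-1}n\,\delta_n(x)\le\delta_{n-1}(x)\le\frac{n+1}n\,\delta_n(x).\end{gathered} \tag{2.4}$$

*(iii) We have $\delta_n(A_nx)\le\delta_n(x)$ and $\delta_n(A_nx)\le4\sqrt{V_n(x)}$.*

*Proof.* For $0\le h\le n$, set $\lambda_{n,h}(x)=\|S^hx-x\|^2-\|S^nx-S^{n-h}x\|^2$. These numbers are nonnegative and nondecreasing in $n$. By (2.2),

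$$\sum_{h=0}^n\lambda_{n,h}(x)=(n+1)\sigma_n(x). \tag{2.5}$$

This gives (i), and in particular $\|S^nx-A_nx\|\le\delta_n(x)$. Part (ii) now follows from the triangle inequality and the identities

$$A_nx-A_{n-1}x=\frac{S^nx-A_nx}n,\qquad V_n(x)=\frac n{n+1}V_{n-1}(x)+\frac{\|S^nx-A_nx\|^2}n. \tag{2.6}$$

The first inequality in (iii) holds because $A_n$ is nonexpansive. For $(i,h)\in I_n$, we have $\|S^nx-S^{n-h}x\|\le\|S^{i+h}x-S^ix\|$, and hence

$$\|S^nx-A_nx\|^2\le2\|S^{i+h}x-S^ix\|^2+2\|S^{n-h}x-A_nx\|^2. \tag{2.7}$$

Summing over $I_n$ and using (2.2), we get $\|S^nx-A_nx\|^2\le8V_n(x)$. Lemma 2.1 with $x'=A_nx$ gives $\|S^nx-A_nA_nx\|^2\le V_n(x)$. Since $1+\sqrt8<4$, the second inequality in (iii) follows. □

The next proof is the classical computation of nonlinear ergodic theory, except that the contribution of the last point of the orbit is kept. The defect plays the role of the error in the transportation formula for monotone operators [13].

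**Lemma 2.3.** *Let $x\in C$, $n\ge1$, and $y=A_nx$. Then*

$$\|S^jy-y\|\le\frac{2j}n\,\delta_n(x)+\sqrt{\frac{2j}n\,\sigma_n(x)}\qquad\forall j\ge0. \tag{2.8}$$

*Proof.* Write $g=y-x$, $a=S^nx-y$, $\delta=\|g\|$, and $\sigma=\|g\|^2-\|a\|^2$. For $b\in C$, we have $\sum_{i=1}^n\|S^ix-Sb\|^2\le\sum_{i=0}^{n-1}\|S^ix-b\|^2$. By (2.2), this says that

$$(n+1)\|Sb-y\|^2-\|Sb-y+g\|^2\le(n+1)\|b-y\|^2-\|b-y-a\|^2. \tag{2.9}$$

Dividing by $n$ and completing the squares, we obtain

$$\Big\|Sb-y-\frac gn\Big\|^2\le\Big\|b-y+\frac an\Big\|^2+\frac{n+1}{n^2}\,\sigma. \tag{2.10}$$

Take $b=S^jy$. Since $\|a\|\le\delta$, the numbers $\rho_j=\|S^jy-y\|$ satisfy

$$\rho_{j+1}\le\frac\delta n+\sqrt{\Big(\rho_j+\frac\delta n\Big)^2+\frac{2\sigma}n}. \tag{2.11}$$

Now (2.8) follows by induction, using $\sqrt{(s+t)^2+u}\le s+\sqrt{t^2+u}$ for $s,t,u\ge0$. □

The last lemma says that $A_n$ is an averaged mapping, uniformly in $n$, up to the defects.

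**Lemma 2.4.** *For $x,x'\in C$ and $n\ge1$,*

$$\begin{aligned}\|(x-A_nx)-(x'-A_nx')\|^2\le{}&8\big(\|x-x'\|^2-\|A_nx-A_nx'\|^2\big)\\&+4\sigma_n(x)+4\sigma_n(x').\end{aligned} \tag{2.12}$$

*Proof.* Let $r_j=S^jx-S^jx'$, with $\bar r$ and $W$ as in (2.2). Put $\psi_j=\|r_j\|^2$ and $D=\psi_0-\|\bar r\|^2$. The sequence $\{\psi_j\}$ is nonincreasing, so

$$\frac1{n+1}\sum_{j=0}^n(\psi_0-\psi_j)=D-W\ge0. \tag{2.13}$$

For $(i,h)\in I_n$, expanding the squares gives

$$\begin{aligned}\|r_{i+h}-r_i\|^2={}&\|S^{i+h}x-S^ix\|^2+\|S^{i+h}x'-S^ix'\|^2+\psi_i+\psi_{i+h}\\&-\|S^{i+h}x-S^ix'\|^2-\|S^{i+h}x'-S^ix\|^2.\end{aligned} \tag{2.14}$$

Each of the six squared distances on the right is nonincreasing in $i$. Comparing (2.14) with its case $i=0$, and using $\psi_h\le\psi_0$, we find that

$$\begin{aligned}\|r_h-r_0\|^2\le{}&\|r_{i+h}-r_i\|^2+\lambda_{n,h}(x)+\lambda_{n,h}(x')\\&+(\psi_0-\psi_i)+(\psi_0-\psi_{i+h}).\end{aligned} \tag{2.15}$$

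Insert this into $\|r_0-\bar r\|^2\le2\|r_h-r_0\|^2+2\|r_h-\bar r\|^2$ and sum over $I_n$. Each value of $h$ occurs at most $n+1$ times, and each index occurs $n+2$ times in total as $i$ or as $i+h$. By (2.2), (2.5), and (2.13),

$$\begin{aligned}\frac{(n+1)(n+2)}2\|r_0-\bar r\|^2\le{}&2(n+1)^2\big(2W+\sigma_n(x)+\sigma_n(x')\big)\\&+2(n+1)(n+2)(D-W).\end{aligned} \tag{2.16}$$

Since $W\le D$, this implies (2.12). □

## 3. Main results

**Theorem 3.1.** *Let $\{n_k\}_{k\ge0}$ be positive integers such that $n_k\le n_{k+1}\le n_k+1$ and $n_k\le2n_0$ for all $k$. Let $u_0\in C$ and $u_{k+1}=A_{n_k}u_k$. Then*

$$\delta_{n_k}(u_k)\le\frac{n_k}{n_0}\,\delta_{n_0}(u_0)\quad\forall k\ge0,\qquad\sum_{k=0}^\infty\sigma_{n_k}(u_k)\le K\,\delta_{n_0}(u_0)^2. \tag{3.1}$$

*Proof.* Put $\delta=\delta_{n_0}(u_0)$ and

$$\begin{gathered}g_k=u_{k+1}-u_k,\qquad d_k=u_{k+2}-S^{n_k}u_k,\\ s_k=\sigma_{n_k}(u_k),\qquad v_k=V_{n_k}(u_k).\end{gathered} \tag{3.2}$$

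By Lemma 2.2(ii) and (iii), $\|g_k\|/n_k$ is nonincreasing. This is the first assertion. Together with Lemma 2.2(i), it gives

$$\|g_k\|\le2\delta,\qquad\|d_k\|\le4\delta,\qquad0\le s_k\le4\delta^2. \tag{3.3}$$

For $k\ge1$ and $j\le n_k\le2n_{k-1}$, Lemma 2.3 gives $\|S^ju_k-u_k\|\le6\|g_{k-1}\|$. Hence, by (2.2),

$$v_k\le144\,\delta^2\qquad\forall k\ge1. \tag{3.4}$$

We first control the changes of length. Let $\varepsilon_k=(n_{k+2}-n_k)/n_0$, so that $0\le\varepsilon_k\le1$ and $\sum\varepsilon_k\le2$. Let $l\in\{k+1,k+2\}$. For $n_k\le t\le n_l$, Lemma 2.2(ii) gives $\delta_t(u_l)\le(3/2)^2\|g_l\|\le5\delta$, and then

$$\|A_{n_k}u_l-u_{l+1}\|\le5\varepsilon_k\delta,\qquad v_l\le V_{n_k}(u_l)+25\varepsilon_k\delta^2. \tag{3.5}$$

Also, $\sigma_{n_k}(u_{k+1})\le2s_{k+1}$ by Lemma 2.2(i).

Now take $n=n_k$ and $x=u_k$. Apply Lemma 2.1 with $x'=u_{k+1}$, Lemma 2.1 with $x'=u_{k+2}$, and Lemma 2.4 with $x'=u_{k+1}$. By (3.3) and (3.5), replacing $A_{n_k}u_l$ by $u_{l+1}$ changes each squared norm involved by at most $K\varepsilon_k\delta^2$. We obtain, respectively,

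$$\|d_k\|^2\le v_k-v_{k+1}+K\varepsilon_k\delta^2, \tag{3.6}$$

$$\|d_k+g_{k+2}\|^2\le\|g_{k+1}\|^2+v_k-v_{k+2}+K\varepsilon_k\delta^2, \tag{3.7}$$

$$\|g_k-g_{k+1}\|^2\le8\big(\|g_k\|^2-\|g_{k+1}\|^2\big)+4s_k+8s_{k+1}+K\varepsilon_k\delta^2. \tag{3.8}$$

Since $S^{n_k}u_k-u_{k+1}=g_{k+1}-d_k$, we have

$$s_k=\|g_k\|^2-\|g_{k+1}\|^2+2\langle g_{k+1},d_k\rangle-\|d_k\|^2. \tag{3.9}$$

Write $g_{k+1}=g_{k+2}+(g_{k+1}-g_{k+2})$ in the inner product. We bound $2\langle g_{k+2},d_k\rangle$ by (3.7) and the other part by Young's inequality. This yields

$$\begin{aligned}s_k\le{}&\|g_k\|^2-\|g_{k+2}\|^2+v_k-v_{k+2}\\&+24\|d_k\|^2+\frac1{24}\|g_{k+1}-g_{k+2}\|^2+K\varepsilon_k\delta^2.\end{aligned} \tag{3.10}$$

Substitute (3.6), and (3.8) with $k+1$ in place of $k$, and sum over $1\le k\le M$. The terms in $\|g_k\|^2$ and $v_k$ telescope. By (3.3) and (3.4),

$$\sum_{k=1}^Ms_k\le K\delta^2+\frac12\sum_{k=2}^{M+2}s_k. \tag{3.11}$$

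As $s_0$, $s_{M+1}$, and $s_{M+2}$ are at most $4\delta^2$, we conclude that $\sum_{k=0}^Ms_k\le K\delta^2$ for every $M$. □

**Corollary 3.2.** *Let $n\ge1$ and $y_n\in C$, and suppose that $y_{k+1}=A_ky_k$ for $n\le k<2n$. Then*

$$\sum_{k=n}^{2n-1}\|y_{k+1}-Sy_{k+1}\|^2\le\frac Kn\,\delta_n(y_n)^2. \tag{3.12}$$

*Proof.* For $n\le k<2n$, Lemma 2.3 with $j=1$ gives

$$\|y_{k+1}-Sy_{k+1}\|^2\le\frac8{n^2}\,\delta_k(y_k)^2+\frac4n\,\sigma_k(y_k). \tag{3.13}$$

Sum these inequalities and apply Theorem 3.1 with $u_0=y_n$ and $n_k=\min\{n+k,2n\}$. □

Since $P(TP)^jx=S^jx$ for $x\in C$, a step of (1.3) with $\alpha_n=0$ is the same as a step of (1.2). The next theorem therefore covers both processes.

**Theorem 3.3.** *Let $p\in F(S)$, $y_0\in C$, and $y_{n+1}=A_ny_n$ for $n\ge0$. Then*

$$\sum_{n=1}^\infty n^2\|y_n-Sy_n\|^2\le K\|y_0-p\|^2. \tag{3.14}$$

*In particular, $\min_{k\le n}\|y_k-Sy_k\|\le K\|y_0-p\|\,n^{-3/2}$ for all $n\ge1$.*

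*Proof.* Let $d=\|y_0-p\|$. For $n\ge1$, (2.2) gives $\|y_{n+1}-p\|^2+V_n(y_n)\le\|y_n-p\|^2$, so $\sum_{n\ge1}V_n(y_n)\le d^2$. By Lemma 2.2(ii) and (iii),

$$\delta_{n+1}(y_{n+1})\le2\delta_n(A_ny_n)\le8\sqrt{V_n(y_n)}. \tag{3.15}$$

Moreover, $y_1=y_0$ and $\delta_1(y_1)\le d$. Thus $\sum_{n\ge1}\delta_n(y_n)^2\le65d^2$.

Multiply (3.12) by $n$ and sum over $n\ge1$. For a given $k\ge1$, at least $k/2$ integers $n$ satisfy $n\le k<2n$, and each of them exceeds $k/2$. Hence

$$\sum_{k=1}^\infty\frac{k^2}4\|y_{k+1}-Sy_{k+1}\|^2\le Kd^2. \tag{3.16}$$

Since $\|y_1-Sy_1\|\le2d$, this proves (3.14). The last assertion follows from $\sum_{k\le n}k^2\ge n^3/3$. □

We now restore the viscosity. While it is on, it reduces $\delta_n(y_n)$ to order $1/n$. While it is off, Corollary 3.2 gains a second factor $1/n$. The recursion for successive differences used below adapts a standard argument for viscosity iterations [7, 14].

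**Theorem 3.4.** *Let $p\in F(T)$, let $f:C\to C$ be a contraction with coefficient $\alpha\in[0,1)$, and let $c\ge4/(1-\alpha)$. Define*

$$\alpha_n=\begin{cases}\min\{1,\,c\,4^{-i}\}&\text{if }4^i\le n<2\cdot4^i\text{ for some integer }i\ge0,\\0&\text{otherwise.}\end{cases} \tag{3.17}$$

*Let $\{y_n\}$ be generated by (1.2), and put $R=\max\{\|y_0-p\|,\|f(p)-p\|/(1-\alpha)\}$. Then $\{y_n\}$ converges strongly to the point $z=P_{F(T)}f(z)$, and for every $m=4^i$,*

$$\frac1{2m}\sum_{k=2m+1}^{4m}\|y_k-Sy_k\|^2\le\frac{Kc^2R^2}{m^4}. \tag{3.18}$$

*Consequently, for every $n\ge1$ there is $k\le n$ such that*

$$\|y_k-Sy_k\|\le\frac{KcR}{n^2},\qquad\|y_k-Ty_k\|\le\frac{K\sqrt c\,R}n. \tag{3.19}$$

*The same statements hold for the sequence $\{z_n\}$ generated by (1.3), with $z_0$ in place of $y_0$.*

*Proof.* We have $\alpha_n\to0$ and $\sum\alpha_n=\infty$, so strong convergence follows from Theorem 1.1.

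We treat the two processes together and call the iterates $y_n$ in both cases. For $t\in[0,1]$, set

$$\pi_j(t,x)=tf(x)+(1-t)S^jx\quad\text{or}\quad\pi_j(t,x)=P\big(tf(x)+(1-t)(TP)^jx\big), \tag{3.20}$$

respectively. Let $\Phi_k=(1/(k+1))\sum_{j=0}^k\pi_j$. Then $y_{k+1}=\Phi_k(\alpha_k,y_k)$ and $\pi_j(0,x)=S^jx$.

Let $B=\{x\in C:\|x-p\|\le R\}$. For $x\in B$, the points $f(x)$, $S^jx$, and $(TP)^jx$ lie within distance $R$ of $p$. Hence all iterates lie in $B$, and for $x,x'\in B$,

$$\begin{gathered}\|\pi_j(t,x)-\pi_j(t',x)\|\le2R|t-t'|,\\ \|\pi_j(t,x)-\pi_j(t,x')\|\le\big(1-(1-\alpha)t\big)\|x-x'\|.\end{gathered} \tag{3.21}$$

The same bounds hold for $\Phi_k$. From $\Phi_k-\Phi_{k-1}=(\pi_k-\Phi_k)/k$ and Lemma 2.2(i), we also get

$$\|\Phi_k(t,x)-\Phi_{k-1}(t,x)\|\le\frac{\|S^kx-A_kx\|+4Rt}k\le\frac{\delta_k(x)+4Rt}k. \tag{3.22}$$

Put $\Delta_k=\|y_{k+1}-y_k\|$, and note that $\delta_k(y_k)\le\Delta_k+2R\alpha_k$. Pass from $\Phi_k(\alpha_k,y_k)$ to $\Phi_{k-1}(\alpha_{k-1},y_{k-1})$ by changing first the parameter, then the length, and then the point. For $k\ge2$, this gives

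$$\Delta_k\le2R|\alpha_k-\alpha_{k-1}|+\frac{\Delta_k+2R\alpha_k+4R\alpha_{k-1}}k+\big(1-(1-\alpha)\alpha_{k-1}\big)\Delta_{k-1}. \tag{3.23}$$

In terms of $\nu_k=\Delta_k/k$, we have

$$\begin{gathered}\nu_k\le\big(1-(1-\alpha)\alpha_{k-1}\big)\nu_{k-1}+b_k,\\ b_k=\frac{2R|\alpha_k-\alpha_{k-1}|}{k-1}+\frac{2R\alpha_k+4R\alpha_{k-1}}{k(k-1)}.\end{gathered} \tag{3.24}$$

Let $m=4^i\ge c$. On $m\le k\le4m$, the parameter is at most $c/m$ and changes its value twice. Therefore $\sum_{m<k\le4m}b_k\le10cR/m^2$. The product of the factors in (3.24) over $m<k\le4m$ equals $(1-(1-\alpha)c/m)^m$, which is at most $e^{-4}<1/32$. It follows that

$$(4m)^2\nu_{4m}\le\frac12m^2\nu_m+160cR,\qquad\nu_{2m}\le\nu_m+\frac{10cR}{m^2}. \tag{3.25}$$

The least such $m$ is smaller than $4c$, and for it $m^2\nu_m=m\Delta_m\le8cR$. By induction, $m^2\nu_m\le320cR$ for all $m=4^i\ge c$. Since $\alpha_{2m}=0$, we obtain

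$$\delta_{2m}(y_{2m})=\Delta_{2m}\le\frac{660\,cR}m. \tag{3.26}$$

For $m=4^i<c$, this bound follows from $\Delta_{2m}\le2R$. The parameters vanish for $2m\le k<4m$, so Corollary 3.2 with $n=2m$ proves (3.18).

For $n\ge4$, take the largest $m=4^i$ with $4m\le n$. Then $m>n/16$, and (3.18) gives the first inequality in (3.19). For $n<4$, it follows from $\|y_k-Sy_k\|\le2R$.

Finally, let $y\in B$. The projection inequality gives $\|Ty-Sy\|^2+\|Sy-p\|^2\le\|Ty-p\|^2\le\|y-p\|^2$. Thus $\|Ty-Sy\|^2\le2R\|y-Sy\|$. Since $\|y-Sy\|\le2R$, we conclude that

$$\|y-Ty\|\le2\sqrt{2R\|y-Sy\|}. \tag{3.27}$$

This gives the second inequality in (3.19). □

The orders in Theorems 3.3 and 3.4 cannot be improved. For a given sequence $\{\alpha_n\}$, define

$$\mathcal R_n=\sup\,\min_{k\le n}\|y_k-Sy_k\|,\qquad\mathcal R'_n=\sup\,\min_{k\le n}\|y_k-Ty_k\|. \tag{3.28}$$

The suprema run over all $H$, $C$, $T$, and $y_0$ with $\operatorname{dist}(y_0,F(T))=1$, and $f$ is the constant mapping with value $y_0$.

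**Theorem 3.5.** *Let $\{\alpha_n\}\subseteq[0,1]$. The following hold for each of the processes (1.2) and (1.3).*

*(i) $\mathcal R_n\ge n^{-2}$ and $\mathcal R'_n\ge1/(2n)$ for all $n\ge2$.*

*(ii) If $\sum\alpha_n<\infty$, then $\mathcal R_n\ge n^{-3/2}/2$ for all large $n$.*

*(iii) If $\{\alpha_n\}$ is nonincreasing, then $\mathcal R_n$ is not $o(n^{-3/2})$. If, in addition, $\sum\alpha_n=\infty$, then $\sum\mathcal R_n=\infty$.*

*Proof.* We identify the plane with $\mathbb C$. In each example, $y_0=1$ and $F(T)=\{0\}$. Either $T$ is a self-mapping or $P$ is linear, so the two processes coincide.

(i) Let $C=[0,1]$ and $Tx=\max\{x-r,0\}$, where $r=n^{-2}$. Then $x-rk/2\le A_kx\le1$, and induction gives $y_k\ge1-rk(k-1)/4$. For $k\le n$, we get $y_k\ge3/4\ge r$, so $|y_k-Sy_k|=r$.

Next, let $C=\mathbb R\subseteq\mathbb C$ and $Tx=e^{i\theta}x$, where $\theta=1/n$. Here $Sx=x\cos\theta\ge x-\theta^2/2$ on $[0,1]$. The same induction gives $y_k\ge7/8$ for $k\le n$. Hence $|y_k-Ty_k|=2y_k\sin(\theta/2)\ge1/(2n)$.

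(ii) Let $C=\mathbb C$ and $Tx=e^{i\theta}x$, where $\theta=n^{-3/2}$. Then $A_k$ is multiplication by a number whose modulus is at least

$$\frac1{k+1}\sum_{j=0}^k\cos\Big(\Big(j-\frac k2\Big)\theta\Big)\ge1-\frac{k^2\theta^2}8. \tag{3.29}$$

Since $|y_k|\le1$, we have $|y_{k+1}|\ge|y_k|-2\alpha_k-k^2\theta^2/8$. Fix $k_0$ with $\sum_{k\ge k_0}\alpha_k\le1/8$. For large $n$, continuity in $\theta$ gives $|y_k|\ge7/8$ for $k\le k_0$. Then $|y_k|\ge7/8-1/4-1/24=7/12$ for all $k\le n$, and $|y_k-Sy_k|\ge\theta/2$.

(iii) Let $C=[0,1]$ and $T\equiv0$. Then $|y_k-Sy_k|=y_k\ge\alpha_{k-1}\ge\alpha_n$ for $1\le k\le n$, and $y_0=1$. Hence $\mathcal R_n\ge\alpha_n$, which proves the second assertion. If $\mathcal R_n=o(n^{-3/2})$, then $\sum\alpha_n<\infty$, and (ii) gives a contradiction. □

By Theorem 3.5(ii), viscosity is needed for the order $1/N$ when the lengths of the means are $1,2,3,\dots$. Other lengths remove this need. Fix an integer $L\ge1$ and $w_0\in C$. For $i=1,\dots,L$, put $\ell_i=2^{L-i}$ and define $w_i$ as follows. Starting from $x=w_{i-1}$, repeatedly replace $x$ by $A_{\ell_i}x$. Stop after the first replacement whose input $x$ satisfies

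$$\sigma_{\ell_i}(x)\le i^{-3}\,\delta_{\ell_i}(w_{i-1})^2, \tag{3.30}$$

and call its output $w_i$. The test (3.30) requires no additional evaluation of $T$.

**Theorem 3.6.** *Let $p\in F(S)$. The above procedure terminates after forming at most $KL^4$ means, and the distance to $p$ does not increase from one mean to the next. The number $N$ of evaluations of $T$ satisfies $2^{L-1}\le N\le K2^L$, and*

$$\|w_L-Sw_L\|\le\frac{K\|w_0-p\|}N. \tag{3.31}$$

*Proof.* By Theorem 3.1 with the constant length $\ell_i$, the defects in stage $i$ have sum at most $K\delta_{\ell_i}(w_{i-1})^2$. Hence this stage forms at most $Ki^3+1$ means, each costing $2^{L-i}$ evaluations. Summing over $i$ gives the two upper counts, and the first mean alone costs $2^{L-1}$ evaluations. The assertion on distances holds because every $A_n$ is nonexpansive and fixes $p$.

Put $\mu_i=\delta_{\ell_i}(w_{i-1})/\ell_i$, and let $x$ be the last input in stage $i$. By Lemma 2.2(iii), $\delta_{\ell_i}(x)\le\ell_i\mu_i$. For $i<L$ and $0\le j\le\ell_{i+1}=\ell_i/2$, Lemma 2.3 and (3.30) give

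$$\|S^jw_i-w_i\|\le2j\mu_i+2i^{-3/2}\ell_{i+1}\mu_i. \tag{3.32}$$

Averaging over $j$, we obtain $\mu_{i+1}\le(1+2i^{-3/2})\mu_i$. The product of these factors is bounded, and $\mu_1\le2\|w_0-p\|/2^{L-1}$. Thus $\mu_L\le K\|w_0-p\|\,2^{-L}$. Since $\ell_L=1$ and $A_1=(I+S)/2$,

$$\|w_L-Sw_L\|=2\delta_1(w_L)\le2\mu_L. \tag{3.33}$$

Together with $N\le K2^L$, this proves (3.31). □

*Remark 3.7.* The constants above have not been optimized, and they do not compete with the constant in Theorem 1.2. The sharp orders in Theorems 3.3 and 3.4 concern the best iterate. For the last iterate without viscosity, (3.14) gives $\|y_n-Sy_n\|=o(1/n)$, and we do not determine its exact worst-case order. We also leave open whether a schedule fixed in advance can replace the test (3.30).

## References

[1] T. Shimizu and W. Takahashi, "Strong convergence to common fixed points of families of nonexpansive mappings," *Journal of Mathematical Analysis and Applications*, vol. 211, no. 1, pp. 71–83, 1997.

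[2] S.-Y. Matsushita and D. Kuroiwa, "Strong convergence of averaging iterations of nonexpansive nonself-mappings," *Journal of Mathematical Analysis and Applications*, vol. 294, no. 1, pp. 206–214, 2004.

[3] R. Wangkeeree, "Viscosity approximation methods for nonexpansive nonself-mappings in Hilbert spaces," *International Journal of Mathematics and Mathematical Sciences*, vol. 2007, Article ID 48648, 10 pages, 2007.

[4] J.-B. Baillon, "Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert," *Comptes Rendus de l'Académie des Sciences de Paris, Série A*, vol. 280, pp. 1511–1514, 1975.

[5] H. H. Bauschke and T. T. Tung, "Cesàro means of firmly nonexpansive iterates need not converge strongly," arXiv:2605.25491, 2026.

[6] R. Cominetti, J. A. Soto, and J. Vaisman, "On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis," *Israel Journal of Mathematics*, vol. 199, pp. 757–772, 2014.

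[7] S. Sabach and S. Shtern, "A first order method for solving convex bilevel optimization problems," *SIAM Journal on Optimization*, vol. 27, no. 2, pp. 640–660, 2017.

[8] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optimization Letters*, vol. 15, pp. 405–418, 2021.

[9] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," in *Proceedings of the 39th International Conference on Machine Learning*, 2022.

[10] R. I. Boţ and D.-K. Nguyen, "Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$," *SIAM Journal on Numerical Analysis*, vol. 61, no. 6, pp. 2813–2843, 2023.

[11] T. Yoon, J. Kim, J. J. Suh, and E. K. Ryu, "Optimal acceleration for minimax and fixed-point problems is not unique," in *Proceedings of the 41st International Conference on Machine Learning*, 2024.

[12] D. Applegate, O. Hinder, H. Lu, and M. Lubin, "Faster first-order primal-dual methods for linear programming using restarts and sharpness," *Mathematical Programming*, vol. 201, pp. 133–184, 2023.

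[13] R. S. Burachik, C. A. Sagastizábal, and B. F. Svaiter, "ε-enlargements of maximal monotone operators: theory and applications," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pp. 25–43, Kluwer, Dordrecht, 1999.

[14] H.-K. Xu, "Viscosity approximation methods for nonexpansive mappings," *Journal of Mathematical Analysis and Applications*, vol. 298, no. 1, pp. 279–291, 2004.
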